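# The Price of Adaptation in Best-of-Both-Worlds Heavy-Tailed Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the cost of not knowing the tail parameters in best-of-both-worlds heavy-tailed multi-armed bandits. We work in the model of Huang, Dai and Huang (2022): losses have $\alpha$-th moments at most $\sigma^\alpha$, where $1<\alpha\le2$, and the optimal arm is truncated non-negative. We give an algorithm, `TriTINF`, whose only input is the number of arms $K$. In stochastically constrained environments with a unique optimal arm, it has the optimal regret $\mathcal O\big(\sum_{i\ne i^*}(\sigma^\alpha/\Delta_i)^{1/(\alpha-1)}\log T\big)$. In adversarial environments, its regret is $\mathcal O\big(\sigma(K+\log T)^{1-1/\alpha}T^{1/\alpha}\big)$. Both bounds improve on those of `uniINF`, the best previous parameter-free algorithm for this problem.

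We also prove a matching lower bound. Every parameter-free algorithm with our gap-dependent guarantee has worst-case regret $\Omega\big(\sigma(K+\log T)^{1-1/\alpha}T^{1/\alpha}\big)$, even on stochastic instances with non-negative losses. The price of adaptation is therefore the replacement of $K$ by $K+\log T$.

## 1. Introduction

We study multi-armed bandits (MAB) whose losses may have infinite variance. In each of $T$ rounds, an agent pulls one of $K$ arms and observes only that arm's loss. The losses satisfy $\mathbb E|\ell|^\alpha\le\sigma^\alpha$, and the agent is told neither $\alpha$ nor $\sigma$. It is also not told whether the loss distributions stay fixed (a *stochastic* environment) or vary over time (an *adversarial* one).

Bubeck et al. (2013) established two benchmarks, which cannot be beaten even with known parameters. The worst-case benchmark is $\sigma K^{1-1/\alpha}T^{1/\alpha}$. The gap-dependent benchmark is $\Gamma\log T$, where
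$$\Gamma=\sum_{i\ne i^*}\left(\sigma^\alpha/\Delta_i\right)^{1/(\alpha-1)}$$
and $\Delta_i$ is the gap between arm $i$ and the optimal arm $i^*$.

The main theorem of Huang et al. (2022) shows that their algorithm `HTINF` meets both benchmarks when it is given $\alpha$ and $\sigma$. They asked whether a best-of-both-worlds guarantee is possible without these inputs. Chen et al. (2025) gave an approximate positive answer with `uniINF`. Its gap-dependent bound can exceed the benchmark by a factor of order $K\log(\sigma^\alpha/\Delta_{\min})$, and its worst-case bound has extra logarithmic factors.

We show that the gap-dependent loss can be removed entirely, and we identify how much of the worst-case loss must then remain. Table 1 compares the results.

**Table 1.** Regret bounds for heavy-tailed MAB. Gap-dependent entries omit factors that depend only on $\alpha$. All upper bounds except those of Zhao et al. assume truncated non-negativity.

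| Algorithm | Prior knowledge | Adversarial | Stochastic, unique optimal arm |
|---|---|---|---|
| `HTINF` (Huang et al., 2022); Zhao et al. (2025) | $\alpha,\sigma$ | $\mathcal O(\sigma K^{1-1/\alpha}T^{1/\alpha})$ | $\mathcal O(\Gamma\log T)$ |
| `OptTINF` (Huang et al., 2022) | None | $\mathcal O(\sigma^\alpha K^{\frac{\alpha-1}2}T^{\frac{3-\alpha}2}+\sqrt{KT})$ | $\mathcal O\big(\sum_{i\ne i^*}(\sigma^{2\alpha}/\Delta_i^{3-\alpha})^{\frac1{\alpha-1}}\log T\big)$ |
| `AdaTINF` (Huang et al., 2022) | None | $\mathcal O(\sigma K^{1-1/\alpha}T^{1/\alpha}+\sqrt{KT})$ | No logarithmic bound |
| `uniINF` (Chen et al., 2025) | $T$ | $\widetilde{\mathcal O}(\sigma K^{1-1/\alpha}T^{1/\alpha})$ | $\mathcal O\big(K(\frac{\sigma^\alpha}{\Delta_{\min}})^{\frac1{\alpha-1}}\log T\,\log\frac{\sigma^\alpha}{\Delta_{\min}}\big)$ |
| **`TriTINF` (Theorem 4.1)** | None | $\mathcal O(\sigma(K+\log T)^{1-1/\alpha}T^{1/\alpha})$ | $\mathcal O(\Gamma\log T)$ |
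| **Lower bound (Theorem 6.1)** | $T$ allowed | $\Omega(\sigma(K+\log T)^{1-1/\alpha}T^{1/\alpha})$ | Assumed to match `HTINF` |

### 1.1 Our Contributions

#### 1.1.1 Upper bounds

`TriTINF` attains the gap-dependent bound of `HTINF` without knowing $\alpha$, $\sigma$ or $T$. The hidden factor has the same form, $\exp(\mathcal O(\frac1{\alpha-1}))$. The adversarial bound has an absolute constant, and it is minimax optimal whenever $\log T=\mathcal O(K)$.

The algorithm is scale-free and tolerates corruption. It also adapts to the tail of each arm separately (Theorem 4.2).

#### 1.1.2 Lower bounds

For large $T$, any parameter-free algorithm that keeps the gap-dependent bound of `HTINF` must pay $K+\log T$ in place of $K$ (Theorem 6.1). So the two bounds of `HTINF` can be reproduced without the parameters precisely when $\log T=\mathcal O(K)$.

In the other direction, a parameter-free algorithm that is minimax optimal up to a constant has almost linear regret on some instances with constant gaps (Theorem 6.2).

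### 1.2 Related Work

**Heavy-tailed losses:** With known parameters, Cheng et al. (2024) and Zhao et al. (2025) removed the truncated non-negativity assumption, the latter with optimal rates. With unknown parameters, some assumption is needed to approach the benchmarks (Genalti et al., 2024). Genalti and Metelli (2026) found the assumption-free rates for stochastic bandits. Do and Nguyen (2026) characterized the optimal-arm distributions that permit logarithmic regret, and obtained arm-by-arm bounds in the stochastic setting.

These impossibility results, like those of Ashutosh et al. (2021) and Hadiji and Stoltz (2023), rely on rare *favorable* outcomes. Ours relies on rare *unfavorable* outcomes, so it persists under truncated non-negativity. Fan and Glynn (2021) study a related effect in the tails of the regret distribution.

**Best-of-both-worlds:** This goal originates with Bubeck and Slivkins (2012). We use Follow-the-Regularized-Leader (FTRL) with Tsallis entropy and the self-bounding argument of Zimmert and Seldin (2021). Action-dependent skipping is due to Huang et al. (2022), and `uniINF` enlarges the threshold of an arm played with probability close to one. Regularizing the complements $1-x_i$ appears in Zimmert et al. (2019).

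**Adaptive algorithms:** Raising the regularization by the stability cost incurred is the idea of AdaHedge (de Rooij et al., 2014). Arm-dependent learning rates were used by Ito (2021) and Jin et al. (2023). Our multiplicative update is a form of stability-penalty matching (Ito et al., 2024; Nguyen et al., 2025). For heavy-tailed prediction with full information, Shibukawa and Ito (2026) drive a global scale and per-expert scales with the increment $\min\{z^2/r,|z|\}$, which we also use. Our algorithmic contribution is a combination of three differently tuned regularizers that is optimal under bandit feedback.

## 2. Notations

Write $[n]=\{1,\dots,n\}$. Let $\triangle_{[K]}$ be the probability simplex, with vertices $\mathbf e_i$. The Bregman divergence of $f$ is $D_f(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle$. Throughout,
$$L=18\ln(2T).$$

For $M>0$ let $h_M(z)=\min\{z^2/M,|z|\}$, and let $h_0(z)=|z|$. This function is non-increasing in $M$ and equals $|z|$ when $|z|>M$. For $M>0$, $c\in[0,1]$ and $\alpha\in[1,2]$,
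$$h_M(cz)\le c\,h_M(z),\qquad h_M(z)\le|z|^\alpha M^{1-\alpha}.\tag{1}$$

## 3. Problem Setting

Let $K,T\ge2$. Distributions $\nu_{t,i}$ with finite means $\mu_{t,i}$ are fixed in advance, and the losses $\ell_{t,i}\sim\nu_{t,i}$ are drawn independently. In round $t$ the agent chooses $i_t\in[K]$ and observes $y_t=\ell_{t,i_t}$. Let $\mathcal F_t$ be the history of the first $t$ rounds, and put $s_i=\max_t\mathbb E|\ell_{t,i}|$.

**Assumption 3.1 (Heavy tails).** For some $\alpha\in(1,2]$ and $\sigma>0$, we have $\mathbb E|\ell_{t,i}|^\alpha\le\sigma^\alpha$ for all $t,i$. In particular, $s_i\le\sigma$.

**Definition 3.2 (Pseudo-regret).** The regret is $\mathcal R_T=\max_i\mathbb E\sum_{t=1}^T(\mu_{t,i_t}-\mu_{t,i})$. An arm attaining the maximum is called optimal.

### 3.1 Adversarial Environments

An adversarial environment places no restriction on how the means vary. All our upper bounds use the following condition of Huang et al. (2022), which holds in particular for non-negative losses.

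**Assumption 3.3 (Truncated non-negativity).** Some optimal arm $i^*$ satisfies $\mathbb E\big[\ell_{t,i^*}\mathbf 1[|\ell_{t,i^*}|>M]\big]\ge0$ for all $t$ and all $M\ge0$.

### 3.2 Stochastically Constrained Environments

**Definition 3.4.** An environment is *stochastically constrained with corruption $C$* if there are $\Delta_i>0$ and $c_t\ge0$ with $\sum_tc_t\le C$ such that
$$\mu_{t,i}-\mu_{t,i^*}\ge\Delta_i-c_t\qquad\text{for all }t\text{ and all }i\ne i^*.$$
Under Assumption 3.1 we also require $\Delta_i\le2\sigma$, which is automatic when $C=0$.

The case $C=0$ is the setting of Huang et al. (2022). It includes every stochastic environment with a unique optimal arm. We use the convention $\Delta_{i^*}=\min_{i\ne i^*}\Delta_i$. If $N_i$ is the expected number of pulls of arm $i$, the definition gives
$$\sum_{i\ne i^*}\Delta_iN_i\le\mathcal R_T+C.\tag{2}$$

## 4. Adaptive Algorithm: `TriTINF`

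`TriTINF` runs FTRL with a three-part Tsallis regularizer:
$$\Psi_t(x)=-\beta_t\sum_{i=1}^K\sqrt{x_i}-\sum_{i=1}^K\gamma_{t,i}\sqrt{x_i}-\gamma_{t,0}H(x),\qquad H(x)=\sum_{i=1}^K\left(\sqrt{1-x_i}-(1-x_i)\right).$$
The shared weight $\beta_t$ gives the worst-case bound. The arm weights $\gamma_{t,i}$ give the gap-dependent bound. The weight $\gamma_{t,0}$ stabilizes the *leader*, meaning the arm with probability above $1/2$, if there is one.

> **Algorithm 1: Three-Part Tsallis-INF (`TriTINF`)**
>
> **Input:** the number of arms $K$.
>
> Set $\beta_1=0$ and $\gamma_{1,j}=0$ for $j=0,\dots,K$. For $t=1,2,\dots$:
>
> 1. If $\beta_t=0$, let $x_t$ be uniform. Otherwise let $x_t$ minimize $\sum_{s<t}\langle\hat\ell_s,x\rangle+\Psi_t(x)$ over $\triangle_{[K]}$.
> 2. Pull $i_t\sim x_t$ and observe $y_t$.
> 3. If $x_{t,i_t}\le\frac12$ (an *ordinary round*), set
> $$j_t=i_t,\qquad p_t=x_{t,i_t},\qquad r_t=\tfrac14(\beta_t+\gamma_{t,i_t})\sqrt{p_t}.$$
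> Otherwise (a *leader round*), set
> $$j_t=0,\qquad p_t=1-x_{t,i_t},\qquad r_t=\tfrac14\gamma_{t,0}\sqrt{p_t}.$$
> 4. With the convention $0/0=0$, compute
> $$v_t=\frac{p_t\,y_t}{x_{t,i_t}},\qquad g_t=h_{r_t}(v_t),\qquad\theta_t=\frac{v_t^2}{\max\{r_t,|v_t|\}^2}.$$
> 5. If $|v_t|>r_t$, *skip* the round by setting $\hat\ell_t=\mathbf 0$. Otherwise set $\hat\ell_t=(y_t/x_{t,i_t})\,\mathbf e_{i_t}$.
> 6. Keep all other weights unchanged, and update
> $$\gamma_{t+1,j_t}=\Big(1+\frac{\theta_t}4\Big)\gamma_{t,j_t}+\frac{|y_t|}{t^2},\qquad\beta_{t+1}=\beta_t+\mathbf 1[j_t\ne0]\,\frac{g_t}{\sqrt K}.$$

The definitions imply
$$|v_t|\le|y_t|,\qquad0\le\theta_t\le1,\qquad g_t=\theta_t\max\{r_t,|v_t|\}\le|v_t|.\tag{3}$$
Multiplying all losses by a positive constant leaves every $x_t$ unchanged.

The design rests on two observations. First, the updates are sized so that round $t$ adds $\mathcal O(g_t)$ to the FTRL error, apart from a summable term. In an ordinary round, $g_t$ can only decrease when either $\beta_t$ or $\gamma_{t,i_t}$ increases. We may therefore bound $\sum_tg_t$ using whichever weight suits the environment.

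Second, a very large loss on the leader does not change $\beta_t$. It raises $\gamma_{t,0}$ only by a factor $5/4$, plus $|y_t|/t^2$. The algorithm may thus ignore about $\log T$ such losses before it reacts. Section 6 shows that a delay of this order is necessary.

**Theorem 4.1 (Performance of `TriTINF`).** *Under Assumptions 3.1 and 3.3, Algorithm 1 has the following guarantees.*

1. *In every adversarial environment,*
$$\mathcal R_T\le54\,\sigma(K+L)^{1-1/\alpha}T^{1/\alpha}.$$
2. *In every stochastically constrained environment with corruption $C$,*
$$\mathcal R_T\le B+2B^{1-1/\alpha}C^{1/\alpha},\qquad\text{where}\quad B=54L\sum_{i\ne i^*}\left(\frac{28\sigma^\alpha}{\Delta_i}\right)^{\frac1{\alpha-1}}.$$

The second statement follows from a bound that needs no common moment condition.

**Theorem 4.2 (Arm-by-arm performance).** *Suppose Assumption 3.3 holds and the environment is stochastically constrained with corruption $C$. Let $\lambda\in(0,1]$, and let $M_1,\dots,M_K>0$ satisfy $\mathbb E\,h_{M_i}(\ell_{t,i})\le\lambda\Delta_i/28$ for all $t,i$. Then Algorithm 1 ensures*
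$$\mathcal R_T\le\sum_{i=1}^K(26LM_i+16s_i)+\lambda C.$$

For example, if arm $i$ has its own parameters $(\alpha_i,\sigma_i)$, we can take $\lambda=1$ and $M_i=(28\sigma_i^{\alpha_i}/\Delta_i)^{1/(\alpha_i-1)}$. In a stochastic environment, dominated convergence provides suitable $M_i$ for any integrable losses. The regret is then $\mathcal O(\log T)$ even if no moment above the first exists.

## 5. Regret Analysis of `TriTINF`

This section proves Theorems 4.1 and 4.2 from three lemmas. Appendix A proves the lemmas and checks that every coordinate of $x_t$ lies in $(0,1)$.

Let $\mu'_t=\mathbb E[\hat\ell_t\mid\mathcal F_{t-1}]$. Following Huang et al. (2022), we split the regret as
$$\mathcal R_T=\underbrace{\mathbb E\sum_t\langle x_t-\mathbf e_{i^*},\mu_t-\mu'_t\rangle}_{\text{skipping gap}}+\underbrace{\mathbb E\sum_t\langle x_t-\mathbf e_{i^*},\hat\ell_t\rangle}_{\text{FTRL error}}.$$

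### 5.1 To Control the Skipping Gap

A pull of arm $i$ is skipped exactly when $|\ell_{t,i}|$ exceeds an $\mathcal F_{t-1}$-measurable threshold $\tau_{t,i}\ge0$. Hence
$$\mu_{t,i}-\mu'_{t,i}=\mathbb E\big[\ell_{t,i}\mathbf 1[|\ell_{t,i}|>\tau_{t,i}]\,\big|\,\mathcal F_{t-1}\big].$$
By Assumption 3.3 this is non-negative for $i=i^*$. Its coefficient $x_{t,i^*}-1$ is negative, so that coordinate can be dropped. The remaining coordinates contribute at most the expected sum of $|y_t|$ over skipped rounds with $i_t\ne i^*$.

In a skipped ordinary round, $|y_t|=g_t$. Let $\Lambda$ be the sum of $|y_t|$ over skipped leader rounds with $i_t\ne i^*$. The skipping gap is then at most $\mathbb E\sum_tg_t+\mathbb E\Lambda$.

### 5.2 To Control the FTRL Error

**Lemma 5.1.** *On every sample path,*
$$\sum_t\langle x_t-\mathbf e_{i^*},\hat\ell_t\rangle\le\sum_t\left(5g_t+|y_t|/t^2\right).$$

Together with Section 5.1, this gives
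$$\mathcal R_T\le6\,\mathbb E\sum_tg_t+\mathbb E\Lambda+2\max_is_i.\tag{4}$$

#### 5.2.1 Bound from the arm and leader weights

The weights $\gamma_{t,j}$ grow multiplicatively. Rounds with a threshold below $M$ therefore have a limited total cost.

**Lemma 5.2.** *Let $M>0$ and $j\in\{0,\dots,K\}$. On every sample path, every set $S\subseteq\{t\le T:j_t=j\}$ satisfies*
$$\sum_{t\in S}g_t\le LM+\sum_{t\in S}\big(h_M(v_t)+|v_t|\mathbf 1[p_t<1/T]\big).\tag{5}$$
*If $S$ consists of skipped leader rounds, then also*
$$\sum_{t\in S}|y_t|\le LM+\sum_{t\in S}h_M(y_t).\tag{6}$$

To take expectations in (5), put $p_{t,i}=\min\{x_{t,i},1-x_{t,i}\}$, so that $p_t=p_{t,i_t}$. By (1),
$$\mathbb E\big[\mathbf 1[i_t=i]\,h_M(v_t)\mid\mathcal F_{t-1}\big]\le p_{t,i}\,\mathbb E\,h_M(\ell_{t,i}),\qquad\mathbb E\big[\mathbf 1[i_t=i]\,|v_t|\mid\mathcal F_{t-1}\big]\le p_{t,i}s_i.\tag{7}$$

#### 5.2.2 Bound from the shared weight

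Applying (5) to every arm would cost $KLM$. The shared weight removes the logarithm for ordinary rounds.

**Lemma 5.3.** *Under Assumption 3.1, for every $M>0$,*
$$\mathbb E\sum_{t:\,j_t\ne0}g_t\le(4K+1)M+2T\sigma^\alpha M^{1-\alpha}.$$

### 5.3 Combining All Parts

**Adversarial case (Statement 1 of Theorem 4.1).** Fix $M>0$. Apply (5) to all leader rounds, and apply (6) to the rounds counted in $\Lambda$. Each round has at most one leader, so (1) and (7) give
$$\mathbb E\sum_{t:\,j_t=0}g_t\le LM+T\sigma^\alpha M^{1-\alpha}+\sigma,\qquad\mathbb E\Lambda\le LM+T\sigma^\alpha M^{1-\alpha}.$$
Substituting these bounds and Lemma 5.3 into (4) yields
$$\mathcal R_T\le(24K+6+7L)M+19T\sigma^\alpha M^{1-\alpha}+8\sigma.$$
Choose $M=\sigma(T/(K+L))^{1/\alpha}$. Then
$$(K+L)M=T\sigma^\alpha M^{1-\alpha}=\sigma(K+L)^{1-1/\alpha}T^{1/\alpha}\ge\sigma.$$
Since $24K+6+7L\le27(K+L)$, the claim holds with constant $27+19+8=54$. ∎

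**Arm-by-arm bound (Theorem 4.2).** Put $n_i=N_i$ for $i\ne i^*$ and $n_{i^*}=\sum_{i\ne i^*}N_i$. Then $\mathbb E\sum_tp_{t,i}\le n_i$ for every arm, including $i^*$.

Apply (5) with $M=M_i$ twice, to the ordinary pulls and to the leader pulls of arm $i$. By (7),
$$\mathbb E\sum_{t:\,i_t=i}g_t\le2LM_i+\frac{\lambda\Delta_in_i}{28}+s_i.$$
Applying (6) to the skipped leader pulls of each arm $i\ne i^*$ gives
$$\mathbb E\Lambda\le\sum_{i\ne i^*}\Big(LM_i+\frac{\lambda\Delta_in_i}{28}\Big).$$
Thus (4) becomes
$$\mathcal R_T\le\sum_{i=1}^K(13LM_i+8s_i)+\frac\lambda4\sum_{i=1}^K\Delta_in_i.$$
By the convention for $\Delta_{i^*}$ and by (2),
$$\sum_{i=1}^K\Delta_in_i\le2\sum_{i\ne i^*}\Delta_iN_i\le2(\mathcal R_T+C).$$
Rearranging and using $1-\lambda/2\ge1/2$ proves the theorem. ∎

**Stochastically constrained case (Statement 2 of Theorem 4.1).** By (1), Theorem 4.2 applies with $M_i=(28\sigma^\alpha/(\lambda\Delta_i))^{1/(\alpha-1)}$. We have $M_i\ge\sigma\ge s_i$, $L\ge16$ and $M_{i^*}=\max_{i\ne i^*}M_i$. Therefore
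$$\mathcal R_T\le54L\sum_{i\ne i^*}M_i+\lambda C=B\lambda^{-1/(\alpha-1)}+\lambda C.$$
Take $\lambda=1$ if $C\le B$, and $\lambda=(B/C)^{1-1/\alpha}$ otherwise. ∎

## 6. Lower Bounds for Unknown $\alpha,\sigma$

Call an instance $\nu$ *simple* if it is stochastic, each arm's loss takes at most two values, all losses are non-negative, and some arm has positive mean. Simple instances satisfy Assumption 3.3. For every $\alpha\in(1,2]$, they satisfy Assumption 3.1 with
$$\sigma_\alpha(\nu)=\max_i(\mathbb E\,\ell_{1,i}^\alpha)^{1/\alpha}>0.$$

Algorithms in this section may know $K$ and $T$. For $c\ge1$, call an algorithm *$c$-logarithmic* if, on every simple instance with a unique optimal arm,
$$\mathcal R_T(\nu)\le c\ln T\sum_{i\ne i^*}\left(\frac{c\,\sigma_\alpha(\nu)^\alpha}{\Delta_i}\right)^{\frac1{\alpha-1}}\qquad\text{for all }\alpha\in(1,2].$$
The bound that Huang et al. (2022) state for `HTINF` with known parameters implies this inequality, for the given $\alpha$, with $c=60$. By Theorem 4.1, `TriTINF` is $1944$-logarithmic.

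**Theorem 6.1 (Price of adaptation).** *For every $c\ge1$ there is $T_0$ such that the following holds whenever $T\ge T_0$ and $2\le K\le T$. For every $c$-logarithmic algorithm, there is a simple instance $\nu$ with*
$$\mathcal R_T(\nu)\ge\frac{\sigma_\alpha(\nu)\,(K+\ln T)^{1-1/\alpha}\,T^{1/\alpha}}{23\sqrt{\ln(4c)}}\qquad\text{for all }\alpha\in(1,2].$$

One might hope to recover the minimax rate by allowing a worse dependence on $\alpha$ in the logarithmic bound. The next theorem rules this out, even for two arms.

**Theorem 6.2 (Minimax optimality excludes logarithmic regret).** *Fix $K\ge2$, $\alpha_0\in(1,2]$, $c\ge1$ and $\varepsilon\in(0,1)$. There are $\alpha\in(1,2]$, $c'>0$ and $T_0$ such that the following holds for $T\ge T_0$. Suppose an algorithm satisfies*
$$\mathcal R_T(\nu)\le c\,\sigma_{\alpha_0}(\nu)\,T^{1/\alpha_0}$$
*on all simple instances with $\sigma_{\alpha_0}(\nu)\ge1$. Then its regret is at least $c'T^{1-\varepsilon}$ on some simple instance with $\sigma_\alpha=1$, a unique optimal arm, and all gaps in $[1/2,1]$.*

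## 7. Analysis of the Lower Bounds

Fix $m\in[2,T]$ and put $b=2T/m$. Consider instances in which arms $2,\dots,K$ always lose $1$, while arm $1$ loses either $b$ or $0$.

- In the instance $Q$, arm 1 loses $b$ with probability $2/b=m/T$. It has mean $2$ and is suboptimal.
- In the instance $P_\alpha$, arm 1 loses $b$ with probability $b^{-\alpha}/2$. It is uniquely optimal, all gaps lie in $[1/2,1]$, and $\sigma_\alpha(P_\alpha)=1$.

For every $\alpha\in(1,2]$ we have $\sigma_\alpha(Q)=2(T/m)^{1-1/\alpha}\ge2$, and hence
$$\frac T4=\frac18\,\sigma_\alpha(Q)\,m^{1-1/\alpha}\,T^{1/\alpha}.\tag{8}$$

To do well on $Q$, an algorithm must leave arm 1 after $\mathcal O(m)$ large losses. When $\alpha$ is close to one, $P_\alpha$ produces that many large losses often enough to make this costly.

**Lemma 7.1.** *If $\mathcal R_T(Q)\le T/4$, then $\mathcal R_T(P_\alpha)\ge2^{-m-4}\,T^{1-m(\alpha-1)/2}$ for every $\alpha\in(1,2]$.*

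We also need the classical minimax bound in a version for non-negative losses.

**Lemma 7.2.** *If $2\le K\le T$, then for every algorithm there is a simple instance $\nu$ with $\mathcal R_T(\nu)\ge\frac18\sigma_\alpha(\nu)K^{1-1/\alpha}T^{1/\alpha}$ for all $\alpha\in(1,2]$.*

Both lemmas are proved in Appendix B.

**Proof of Theorem 6.1.** If $K\ge\ln T$, then $K\ge(K+\ln T)/2$ and Lemma 7.2 suffices.

Suppose $K<\ln T$. Take $m=\ln T/(4\ln(4c))$, which lies in $[2,T]$ for large $T$, and put $\alpha_1=1+1/m$. If $\mathcal R_T(Q)\le T/4$, then Lemma 7.1 and the $c$-logarithmic property give
$$2^{-m-4}\sqrt T\le\mathcal R_T(P_{\alpha_1})\le cK(2c)^m\ln T.$$
Since $(4c)^m=T^{1/4}$, this implies $T^{1/4}\le16c\ln^2T$, which is false for large $T$.

Hence $\mathcal R_T(Q)>T/4$. The theorem follows from (8), because $m\ge(K+\ln T)/(8\ln(4c))$, $1-1/\alpha\le1/2$ and $8\sqrt8<23$. ∎

**Proof of Theorem 6.2.** Take $m=(8c)^{\alpha_0/(\alpha_0-1)}$ and $T\ge m$. By (8), the hypothesis gives $\mathcal R_T(Q)\le T/4$. Lemma 7.1 with $\alpha=1+2\varepsilon/m$ then gives $\mathcal R_T(P_\alpha)\ge2^{-m-4}T^{1-\varepsilon}$. ∎

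## 8. Conclusion

Under truncated non-negativity, the optimal gap-dependent regret can be achieved together with adversarial robustness and without any knowledge of the tails. The best worst-case regret compatible with this guarantee has order $\sigma(K+\log T)^{1-1/\alpha}T^{1/\alpha}$, and `TriTINF` attains it.

Our gap-dependent bounds, like those of `HTINF` and `uniINF`, require a unique optimal arm. We do not know whether the same pair of rates is attainable with several optimal arms.

## Appendix A. Formal Analysis of `TriTINF`

### A.1 Properties of the Regularizer

The function $H$ is concave. Its $k$-th summand lies in $[0,x_k/2]$, because $\sqrt{1-x_k}\le1-x_k/2$. Using this for all $k\ne i$ gives
$$0\le H(x)\le\sqrt{1-x_i}\qquad\text{for all }x\in\triangle_{[K]}\text{ and }i\in[K].\tag{9}$$
Hence $\Psi_t$ is convex and non-positive.

Let $F_t(x)=\sum_{s<t}\langle\hat\ell_s,x\rangle+\Psi_t(x)$. Up to and including the round of the first nonzero loss, $F_t\equiv0$ and $x_t$ is uniform. That round is ordinary and has $g_t>0$, so $\beta$ is positive from then on.

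When $\beta_t>0$, the function $F_t$ is strictly convex. Its minimizer has no zero coordinate, because $-\sqrt{x_i}$ has slope $-\infty$ at zero and all other terms are convex and finite.

In every round, then, $x_t$ minimizes $F_t$ and has all coordinates in $(0,1)$. First-order optimality gives
$$F_t(z)-F_t(x_t)=D_{\Psi_t}(z,x_t)\qquad\text{for all }z\in\triangle_{[K]}.\tag{10}$$

### A.2 Proof when Bounding the FTRL Error

**Proof of Lemma 5.1.** We have $F_1\equiv0$ and
$$F_{T+1}(x_{T+1})\le F_{T+1}(\mathbf e_{i^*})\le\sum_t\langle\hat\ell_t,\mathbf e_{i^*}\rangle.$$
By telescoping, the left side of the lemma is at most $\sum_t\delta_t$, where
$$\begin{aligned}\delta_t&=\langle\hat\ell_t,x_t\rangle+F_t(x_t)-F_{t+1}(x_{t+1})\\&=\langle\hat\ell_t,x_t-x_{t+1}\rangle+(\Psi_t-\Psi_{t+1})(x_{t+1})-D_{\Psi_t}(x_{t+1},x_t).\end{aligned}$$
The second line uses (10).

Fix $t$. Let $p'=x_{t+1,i_t}$ in an ordinary round, and $p'=1-x_{t+1,i_t}$ in a leader round. Define $u\ge-1$ by $\sqrt{p'}=(1+u)\sqrt{p_t}$. We bound the three terms of $\delta_t$ in turn.

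*The linear term.* It vanishes in a skipped round. Otherwise it equals $\pm v_t(2u+u^2)$, and $|v_t|=\sqrt{\theta_t}\,r_t\le r_t$. In both cases,
$$\langle\hat\ell_t,x_t-x_{t+1}\rangle\le2\sqrt{\theta_t}\,r_t|u|+r_tu^2.$$

*The change of regularizer.* Since $\sum_k\sqrt{x_{t+1,k}}\le\sqrt K$, the increase of $\beta$ contributes at most $g_t$. The increase of $\gamma_{t,j_t}$ is multiplied by at most $\sqrt{p'}\le1$; in a leader round this follows from (9). As $\gamma_{t,j_t}\sqrt{p_t}\le4r_t$, we get
$$(\Psi_t-\Psi_{t+1})(x_{t+1})\le g_t+\theta_tr_t(1+u)+|y_t|/t^2.$$

*The divergence.* Each convex summand of $\Psi_t$ has a non-negative divergence. In an ordinary round keep only $-(\beta_t+\gamma_{t,i_t})\sqrt{x_{i_t}}$. In a leader round keep only $-\gamma_{t,0}\sqrt{1-x_{i_t}}$. Since
$$D_{-\sqrt{\cdot}}(p',p_t)=\frac{(\sqrt{p'}-\sqrt{p_t})^2}{2\sqrt{p_t}}=\frac{\sqrt{p_t}\,u^2}2,$$
both cases give $D_{\Psi_t}(x_{t+1},x_t)\ge2r_tu^2$.

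Adding the three bounds and using $\theta_t\le\sqrt{\theta_t}$,
$$\delta_t\le g_t+\frac{|y_t|}{t^2}+r_t\left(\theta_t+3\sqrt{\theta_t}\,|u|-u^2\right)\le g_t+\frac{|y_t|}{t^2}+\frac{13}4\theta_tr_t.$$
Finally, $\theta_tr_t\le g_t$ by (3). No step divides by $r_t$, so the argument also covers $r_t=0$. ∎

### A.3 Proofs when Bounding the Increments

**Proof of Lemma 5.2.** Call a round $t\le T$ *active* if
$$j_t=j,\qquad|y_t|\ge M/T,\qquad\gamma_{t,j}\le4M\sqrt T.$$
We first show that
$$\sum_{t\text{ active}}\theta_t\le L-1.\tag{11}$$
Let $t_1<\dots<t_n$ be the active rounds. The claim is trivial if $n\le2$. Otherwise, the additive part of the update gives $\gamma_{t_1+1,j}\ge M/T^3$. The weights never decrease, so
$$4M\sqrt T\ge\gamma_{t_n,j}\ge\frac M{T^3}\prod_{k=2}^{n-1}\Big(1+\frac{\theta_{t_k}}4\Big).$$
Since $\ln(1+\theta/4)\ge\theta/5$ on $[0,1]$, we obtain
$$\sum_{k=1}^n\theta_{t_k}\le2+5\ln(4T^{7/2})\le9+18\ln T\le L-1.$$

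To prove (5), put each $t\in S$ in the first of the following classes that applies.

1. $|y_t|<M/T$. By (3), these rounds contribute at most $M$ in total.
2. $p_t<1/T$. Here we use $g_t\le|v_t|$.
3. $\max\{r_t,|v_t|\}>M$. Here $g_t\le h_M(v_t)$: if $r_t>M$ this is monotonicity of $h$, and if $|v_t|>M$ then $h_M(v_t)=|v_t|$.
4. All other rounds. These have $g_t\le M\theta_t$ by (3). They are active, because $\gamma_{t,j}\le4r_t/\sqrt{p_t}\le4M\sqrt T$. By (11), they contribute at most $(L-1)M$.

Summing over the four classes gives (5).

For (6), rounds with $|y_t|<M/T$ again contribute at most $M$, and rounds with $|y_t|>M$ have $|y_t|=h_M(y_t)$. Any other skipped leader round has $\theta_t=1$ and $p_t<1/2$, so
$$\gamma_{t,0}=\frac{4r_t}{\sqrt{p_t}}<\frac{4|v_t|}{\sqrt{p_t}}=\frac{4\sqrt{p_t}}{1-p_t}\,|y_t|\le4\sqrt2\,M\le4M\sqrt T.$$
Such a round is active. By (11) there are at most $L-1$ of them, and each contributes at most $M$. ∎

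**Proof of Lemma 5.3.** In an ordinary round, $v_t=y_t$. Put each ordinary round in the first of the following classes that applies.

1. $\beta_t\ge4M\sqrt K$. Then $r_t\ge M\sqrt{Kx_{t,i_t}}$, and (1) gives
$$g_t\le|y_t|^\alpha M^{1-\alpha}(Kx_{t,i_t})^{(1-\alpha)/2}.$$
Given $\mathcal F_{t-1}$, the right side has expectation at most
$$\sigma^\alpha M^{1-\alpha}K^{(1-\alpha)/2}\sum_ix_{t,i}^{(3-\alpha)/2}\le\sigma^\alpha M^{1-\alpha},$$
by concavity of $x\mapsto x^{(3-\alpha)/2}$.
2. $|y_t|>M$. Then $g_t\le|y_t|\le|y_t|^\alpha M^{1-\alpha}$, and the last quantity has expectation at most $\sigma^\alpha M^{1-\alpha}$.
3. All other ordinary rounds. If there are any, let $t$ be the last one. By the update rule, the increments $g_s$ of all earlier ordinary rounds sum to $\sqrt K\beta_t<4KM$. Also $g_t\le M$.

The first two classes each contribute at most $T\sigma^\alpha M^{1-\alpha}$ in expectation. The third contributes at most $(4K+1)M$. ∎

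## Appendix B. Formal Analysis of the Lower Bounds

Let $U_i$ be the number of pulls of arm $i$, and let $\mathrm{kl}$ be the Bernoulli relative entropy. We use the standard change-of-measure inequality (see Garivier et al., 2019). For stochastic instances $Q,P$ and any event $\mathcal E$ determined by the first $T$ rounds,
$$\sum_i\mathbb E_Q[U_i]\,\mathrm{KL}(Q_i\|P_i)\ge\mathrm{kl}\big(Q(\mathcal E),P(\mathcal E)\big)\ge Q(\mathcal E)\ln\frac1{P(\mathcal E)}-\ln2.\tag{12}$$

**Proof of Lemma 7.1.** In $Q$, arm 1 has gap $1$ and the other arms are optimal. Thus $\mathbb E_Q[U_1]=\mathcal R_T(Q)\le T/4$. By Markov's inequality, the event $\mathcal E=\{U_1\le T/2\}$ has $Q(\mathcal E)\ge1/2$.

Let $q=2/b=m/T$ and $q'=b^{-\alpha}/2$. Since $q\ge q'$ and $b\le T$,
$$\mathrm{kl}(q,q')\le q\ln\frac q{q'}\le\frac mT\ln(4T^{\alpha-1}).$$
The instances differ only on arm 1, so (12) yields
$$\frac12\ln\frac1{P_\alpha(\mathcal E)}\le\ln2+\frac m4\ln(4T^{\alpha-1}).$$
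Equivalently, $P_\alpha(\mathcal E)\ge2^{-m-2}T^{-m(\alpha-1)/2}$. On $\mathcal E$, at least $T/2$ pulls go to arms whose gap in $P_\alpha$ is at least $1/2$. Hence $\mathcal R_T(P_\alpha)\ge\frac T4P_\alpha(\mathcal E)$, which proves the lemma. ∎

**Proof of Lemma 7.2.** Put $q=K/(4T)$, and consider a reference instance in which every arm has Bernoulli$(q)$ losses. Some arm $k$ has $\mathbb E_{\rm ref}[U_k]\le T/K$. Obtain $\nu$ by making the loss of arm $k$ identically zero.

Couple the two runs so that they agree until arm $k$ returns a $1$ in the reference run. This happens with probability at most $q\,\mathbb E_{\rm ref}[U_k]\le1/4$. Therefore $\mathbb E_\nu[U_k]\le T/K+T/4\le3T/4$, and $\mathcal R_T(\nu)\ge qT/4$. Since $\sigma_\alpha(\nu)=q^{1/\alpha}$,
$$\mathcal R_T(\nu)\ge\frac14\,\sigma_\alpha(\nu)\,(K/4)^{1-1/\alpha}\,T^{1/\alpha}\ge\frac18\,\sigma_\alpha(\nu)\,K^{1-1/\alpha}\,T^{1/\alpha}.\qquad∎$$
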